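\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\rot}{^{\mathrm{rot}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hole-Free Coverage by Heterogeneous Multi-Agent Networks:
An Iterated-Logarithm Law in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

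\begin{document}
\maketitle

\begin{abstract}
We study how much a network of agents with quadratic proximity metrics
can gain from being heterogeneous. The ellipsoidal footprints of the
agents must cover the unit cube of $\R^d$, and their total volume is to
be minimized. The number of agents and their anisotropy are
unrestricted. For a homogeneous network, the optimum is known to lie
between constant multiples of $d$ and $d\ln d$. We prove that for
$m\geq2$ types of agents it equals $L+O(1+\ln L)$, uniformly in $m$ and
$d$, where $L$ is the $(m-1)$-fold iterated logarithm of $d$, truncated
below at one. Thus, as $d\to\infty$, the optimum is asymptotic to
$\ln d$ for two types and to $\ln\ln d$ for three, and
$\ln^*d+O(1)$ types are necessary and sufficient to keep it bounded. The
same law holds when all the footprints are congruent and the types
differ only in orientation. We also show that, in three dimensions, two
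orientations of a suitable ellipsoid outperform every homogeneous
network.
\end{abstract}

\section{Introduction}

In area coverage problems, each agent of a network serves the points
that it can sense or reach at an acceptable cost.
Bakolas~\cite{bakolas} considers networks in which this cost is a convex
quadratic function whose matrix, called the distance operator, may vary
from agent to agent. He calls a network heterogeneous if at least two
distinct operators occur, and his numerical examples use rotated copies
of a single operator. He shows how the agents of such a network can
compute their cells and find their neighbors in the plane. Both tasks
are considerably harder than for a homogeneous network, because the
cells may be non-convex or disconnected.

In this work, we ask what a network obtains in return for this
difficulty. We require that the footprints of the agents leave no
coverage hole, and we measure the resources spent by their total volume.
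The question is how the least possible total volume depends on the
number of distinct distance operators. Because the effect of
heterogeneity grows with the dimension, we work in $\R^d$, which may be
viewed as a state space or a configuration space.

\textit{Literature review:} Coverage control based on Voronoi partitions
is developed in~\cite{cortes04}. Its worst-case version, in which the
workspace has to be covered by balls, is studied in~\cite{cortes05}, and
anisotropic sensors are considered in~\cite{gusrialdi,bakolas}.

For a homogeneous network, our problem is the classical problem of
covering space by equal balls. Coxeter, Few and Rogers~\cite{cfr} proved
that the density of such a covering is at least $(e^{-3/2}+o(1))d$.
Rogers~\cite{rogers} proved an upper bound of order $d\ln d$, whose
constant was improved by Dumer~\cite{dumer}; see~\cite{bukh} for a
recent account of the remaining gap. A recent preprint~\cite{openai}
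constructs other convex bodies whose translates require density of order
$d\ln d$. Partial coverings by equal balls were studied by Erd\H{o}s,
Few and Rogers~\cite{efr}.

Bezdek and Kuperberg~\cite{bk} discovered that rotated copies of an
ellipsoid can be packed more densely than any lattice of balls. The
closest antecedent of our constructions is the covering counterpart of
this result, due to G.~Fejes T\'oth and Kuperberg~\cite{fk}. For
$d\geq3$, they shrink the members of a lattice covering, cover the
resulting holes with thin beams of elongated bodies, and make the two
shapes congruent by a linear map. This strictly improves on the best
lattice covering. To our knowledge, the order of magnitude of the
optimal density had not been determined for any fixed number $m\geq2$ of
types.

\textit{Statement of contributions:} Our main result,
Theorem~\ref{th:main}, determines the optimal density for every fixed
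$m\geq2$ up to a factor $1+o(1)$ as $d\to\infty$, with an error term
that is uniform in $m$. Each additional type replaces the density by its
logarithm. The lower bound holds for ellipsoids of arbitrary shapes and
volumes, whereas the upper bound uses only $m$ orientations of one
ellipsoid. Hence rotating identical sensors is asymptotically as
effective as any other form of heterogeneity.

Two further results complement the theorem. Networks whose operators are
within a constant factor of each other need density $d^{1-o(1)}$, no
matter how many types they have (Proposition~\ref{pr:mild}). Two
orientations outperform all homogeneous networks, and not only lattices,
already for $d=3$ (Proposition~\ref{pr:three}). Our constructions use
very elongated footprints, and we obtain no sharp result in the plane.

\textit{Structure of the paper:} Section~\ref{s:form} formulates the
problem and states the main result. The lower bounds are proved in
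Section~\ref{s:lower} and the upper bounds in Section~\ref{s:upper}.
Section~\ref{s:three} treats three dimensions, and
Section~\ref{s:concl} lists open questions.

\section{Preliminaries and Problem Formulation}\label{s:form}

\subsection{Notation}

Throughout, $d\geq2$. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the
Euclidean norm and inner product, and $\omega_d$ for the volume of the
unit ball of $\R^d$. For symmetric matrices,
$\mathbf{A}\preceq\mathbf{B}$ means that $\mathbf{B}-\mathbf{A}$ is
positive semidefinite. The iterated logarithms are defined by
\[
L_0(d):=d,\qquad L_{j+1}(d):=\max\{1,\ln L_j(d)\},\qquad
\ln^*d:=\min\{j:L_j(d)=1\}.
\]
The last coordinate direction of $\R^d$ is called vertical. The
\textit{shadow} of a set is its projection onto the first $d-1$
coordinates.

\subsection{The Coverage Problem for a Heterogeneous Network}

The workspace is $\cS:=[0,1]^d$. As in~\cite{bakolas}, an agent located
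at $x_i$ has the proximity metric $(x-x_i)\T\bP_i(x-x_i)+\mu_i$, where
$\bP_i$ is positive definite. It serves the points at which this metric
is at most a given level $\gamma>\mu_i$. After replacing $\bP_i$ by
$\bP_i/(\gamma-\mu_i)$, we can write its \textit{footprint} as
\[
E_i:=\{x\in\R^d:q_i(x)\leq1\},\qquad q_i(x):=(x-x_i)\T\bP_i(x-x_i).
\]

\begin{definition}
A \textit{network} is a finite family of footprints. The \textit{type}
of the $i$-th agent is its normalized operator $\bP_i$. The
\textit{density} of the network is $\sum_i\vol(E_i)$. The network is
\textit{hole-free} if $\cS\subseteq\bigcup_iE_i$, and it is
\textit{rotational} if $\bP_i=\mathbf{U}_i\mathbf{D}\mathbf{U}_i\T$ for
one matrix $\mathbf{D}$ and rotation matrices $\mathbf{U}_i$.
\end{definition}

\begin{problem}\label{prob}
Find the infimum $\theta_m(d)$ of the densities of hole-free networks
with at most $m$ types, and the corresponding infimum $\theta\rot_m(d)$
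over rotational networks.
\end{problem}

\begin{remark}\label{re:periodic}
The integer translates of a hole-free network cover $\R^d$ with the same
density. Conversely, suppose that $\R^d$ is covered by finitely many
families, each of which consists of the translates of one ellipsoid by
one lattice. The density of this covering is invariant under invertible
linear maps. By keeping the ellipsoids that meet a large cube and
rescaling, we obtain hole-free networks whose densities converge to it.
One may also require that $x_i\in\cS$, because moving $x_i$ to the
nearest point of $\cS$ in the norm defined by $\bP_i$ does not increase
$q_i$ on $\cS$.
\end{remark}

Our answer to Problem~\ref{prob} is the following.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $d\geq2$ and
$m\geq2$, with $L:=L_{m-1}(d)$,
\begin{equation}\label{eq:main}
L-6\ln L-C\;\leq\;\theta_m(d)\;\leq\;\theta\rot_m(d)\;\leq\;L+3\ln L+C.
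\end{equation}
\end{theorem}

\begin{corollary}\label{co:star}
For every fixed $t>1$, the least $m$ for which $\theta_m(d)<t$ is
$\ln^*d+O_t(1)$. The same holds for $\theta\rot_m(d)$ if
$t>\sqrt{\pi e/2}=2.066\ldots$
\end{corollary}

\subsection{Classical Results}

We will use the following facts. In the first two, $(\xi_j)$ is a finite
centered Gaussian vector and the numbers $a_j$ are positive.
\begin{itemize}
\item \textit{\v{S}id\'ak's inequality}~\cite{sidak}:
$\Prob(|\xi_j|<a_j\text{ for all }j)\geq\prod_j\Prob(|\xi_j|<a_j)$.
It extends to countable families by taking limits.
\item \textit{Slepian's inequality}~\cite{slepian}: if all the
covariances are non-negative, then
$\Prob(\xi_j<a_j\text{ for all }j)\geq\prod_j\Prob(\xi_j<a_j)$.
\item \textit{Rogers' bound}~\cite{rogers}: for $n\geq3$, equal balls
can cover $\R^n$ with density at most $n\ln n+n\ln\ln n+5n$.
\item \textit{The Coxeter--Few--Rogers bound} for $d=3$~\cite{cfr}:
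every covering of $\R^3$ by equal balls has density at least
$\frac{3\sqrt3}{2}(3\arccos\frac13-\pi)>1.43$.
\end{itemize}
We also use the standard estimate
\begin{equation}\label{eq:chi}
\Prob\big(\big||G|^2-d\big|>d^{3/5}\big)\leq2\exp(-d^{1/5}/8)
\end{equation}
for a standard Gaussian vector $G$ in $\R^d$.

\section{Analysis of the Coverage Hole}\label{s:lower}

Given a network $\cF$, we extend it periodically by $\Z^d$. We denote by
$h(\cF)$ the fraction of space that the extended network leaves
uncovered, so that $h(\cF)=0$ if $\cF$ is hole-free. In this section,
the index $j$ runs over the extended network. A random point is called
\textit{uniform} if it is uniformly distributed modulo the period
lattice.

Two elementary facts will be used repeatedly. First, the mean at a
uniform point of the sum of all the periodic translates of a
non-negative function equals the integral of that function, divided by
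the volume of a period cell. Second, if $X$ is uniform and $Z$ is
independent of $X$, then $X+Z$ is uniform conditionally on $Z$.

We will find uncovered points by moving a uniform point by a small
Gaussian vector. In high dimensions, the quadratic term in the resulting
change of $q_j$ is almost deterministic, and it pushes the point out of
all the nearby footprints at once. The linear terms are jointly
Gaussian, so they can be controlled by correlation inequalities.

\subsection{The Hole Left by One Type}

Suppose that $\cF$ has one type and density at most $t\leq\ln d$. After
a linear change of coordinates, its footprints are unit balls. Put
\[
s:=\ln d,\qquad \eta:=d^{-1/5},\qquad v_j(x):=x-x_j,\qquad
u_j(x):=d\,(|v_j(x)|^2-1).
\]
For a uniform point $X$ and any real $z$,
\begin{equation}\label{eq:count}
\E\,\#\{j:u_j(X)\leq z\}\leq t\,(1+z/d)_+^{d/2}\leq te^{z/2}.
\end{equation}
We say that the $j$-th ball is \textit{near} $x$ if $u_j(x)\leq4s^2$. We
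call $x$ \textit{regular} if
\begin{enumerate}
\item[(a)] $u_j(x)\geq-s^2/2$ for all $j$, and
\item[(b)] $\ip{v_i(x)}{v_j(x)}\geq-\eta$ whenever the balls $i$ and $j$
are both near $x$.
\end{enumerate}

\begin{proposition}\label{pr:regular}
If $d$ exceeds an absolute constant, then a uniform point is regular
with probability at least $1-1/d$.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:count}, condition (a) fails with probability at most
$te^{-s^2/4}=o(1/d)$.

For (b), write the uniform point as $X=X_0+d^{-3/4}G$, where $X_0$ is
uniform and $G$ is an independent standard Gaussian vector. Abbreviate
$v_j:=v_j(X_0)$ and $u_j:=u_j(X_0)$. Suppose that
$||G|^2-d|\leq d^{3/5}$ and that the pair $i,j$ violates (b) at $X$.
Since $|X-X_0|\leq2d^{-1/4}=o(\eta)$ and $|v_i(X)|,|v_j(X)|\leq2$, we
have
\begin{equation}\label{eq:obtuse}
\ip{v_i}{v_j}\leq-\eta/2.
\end{equation}
For $l\in\{i,j\}$, we also have
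$u_l(X)=u_l+2d^{1/4}\ip{v_l}{G}+d^{-1/2}|G|^2\leq4s^2\leq d^{1/10}$.
Adding these two inequalities gives
\begin{equation}\label{eq:pair}
-d^{1/4}\ip{v_i+v_j}{G}\geq\tfrac12(u_i+u_j)+\sqrt d-2d^{1/10}.
\end{equation}
Given $X_0$, the exponential of the left-hand side has mean
$\exp(\sqrt d\,|v_i+v_j|^2/2)$. By Markov's inequality, the conditional
probability of \eqref{eq:pair} is therefore at most
\[
w_iw_j\exp\big(\sqrt d\,\ip{v_i}{v_j}+2d^{1/10}\big),\qquad
w_j:=\exp\big(-\tfrac12(d-\sqrt d)(|v_j|^2-1)\big).
\]
The sum of these bounds over the pairs that satisfy \eqref{eq:obtuse} is
at most $(\sum_jw_j)^2\exp(-d^{3/10}/2+2d^{1/10})$. By Stirling's
formula,
\[
\E\sum_jw_j\leq\frac{t}{\omega_d}\Big(\frac{2\pi e}{d}\Big)^{d/2}
(1-d^{-1/2})^{-d/2}e^{-\sqrt d/2}=O(t\sqrt d).
\]
For large $d$, it follows that $\sum_jw_j\leq d^3$ except with
probability at most $d^{-2}$. In view of \eqref{eq:chi}, condition (b)
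fails with probability at most
\[
2e^{-d^{1/5}/8}+d^{-2}+d^6\exp(-d^{3/10}/2+2d^{1/10})=o(1/d).
\]
\end{IEEEproof}

\begin{proposition}\label{pr:one}
There is an absolute constant $d_0$ such that, for $d\geq d_0$, every
network $\cF$ with one type and density at most $t\leq\ln d$ satisfies
$h(\cF)\geq\frac12e^{-t}$.
\end{proposition}
\begin{IEEEproof}
Let $X$ be uniform, let $G$ be a standard Gaussian vector, and let $g$
be a standard Gaussian variable, all independent. Put $Y:=X+(s/d)G$,
$\beta:=3s^2\sqrt\eta$, and
\[
\xi_j:=2s\big(\sqrt\eta\,g-\ip{v_j(X)}{G}\big),\qquad
\Xi:=\beta+2s\sqrt\eta\,g+s^2(|G|^2/d-1).
\]
Since $u_j(Y)=u_j(X)+2s\ip{v_j(X)}{G}+s^2|G|^2/d$, we have
\begin{equation}\label{eq:equiv}
u_j(Y)\leq\Xi\quad\Longleftrightarrow\quad\xi_j\geq u_j(X)+s^2-\beta.
\end{equation}
Let $p_j(X)$ be the conditional probability of this event given $X$.
Applying \eqref{eq:count} to $Y$, conditionally on $(G,g)$, we obtain
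for large $d$
\begin{equation}\label{eq:meanp}
\E\sum_jp_j(X)\leq t\,\E e^{\Xi/2}
\leq t\exp\Big(\frac\beta2+\frac{s^2\eta}{2}+\frac{s^4}{2d}\Big)
\leq te^{\beta}.
\end{equation}

Fix a regular value of $X$ and consider the finitely many balls near it.
By (b), their variables $\xi_j$ have non-negative covariances. Their
variances are at most $8s^2$, and by (a) their thresholds in
\eqref{eq:equiv} are at least $s^2/3$. Hence
$p_j(X)\leq e^{-s^2/144}\leq1/d$ for these balls. Let $\mathcal{A}$ be
the event that $u_j(Y)>\Xi$ for every ball near $X$. Slepian's
inequality gives
\[
\Prob(\mathcal{A}\mid X)\geq\exp\Big(-(1+2/d)\sum_jp_j(X)\Big).
\]
We now apply Jensen's inequality conditionally on $X$ being regular. By
Proposition~\ref{pr:regular} and \eqref{eq:meanp},
\[
\Prob(\mathcal{A})\geq(1-1/d)\exp\Big(-\frac{1+2/d}{1-1/d}\,te^\beta\Big)
=(1-o(1))e^{-t},
\]
where the error is uniform in $t$ because $t\beta\leq3s^3d^{-1/10}$.

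If $\mathcal{A}$ occurs and $Y$ is covered, then either $\Xi<0$ or $Y$
lies in a ball that is not near $X$. The first case requires $g<-s$ or
$|G|^2<d-d^{3/5}$. In the second case, the identity
\[
u_j(X)=u_j(Y)-2s\ip{v_j(Y)}{G}+s^2|G|^2/d
\]
shows that either $|G|^2>2d$, or $-\ip{v_j(Y)}{G}>s$ for some ball that
contains $Y$. The expected number of such balls is at most
$te^{-s^2/2}$, since $Y$ is uniform conditionally on $G$. The two cases
together have probability $o(1/d)$, which is $o(e^{-t})$. Thus the
uniform point $Y$ is uncovered with probability at least
$(1-o(1))e^{-t}$.
\end{IEEEproof}

\subsection{The Effect of Adding Agents}

Agents of a new type can be concentrated in the hole left by the others,
so the hole can shrink much faster than Proposition~\ref{pr:one}
suggests. The next proposition shows that the loss is limited to roughly
one exponentiation. The use of \v{S}id\'ak's inequality to bound an
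intersection of slabs from below is a familiar device in convex
geometry; see, for instance,~\cite{ballpajor}.

\begin{proposition}\label{pr:step}
Let $\cF$ be a network of density at most $t$, and let
$\cF_0\subseteq\cF$ satisfy $h(\cF_0)\geq t/R$, where $R\geq1$. Let
$0<k\leq d$, and put
\[
A:=8\ln(4R),\qquad W:=22R\ln(64Rd/k).
\]
Let $\bS$ be a non-zero positive semidefinite matrix, let
$\tau_j:=\operatorname{tr}(\bP_j\bS)$, and let $B\geq A$. Suppose that
\begin{enumerate}
\item[(i)] $\lambda_{\max}(\bP_j^{1/2}\bS\bP_j^{1/2})\leq\tau_j/k$ and
$d\tau_j\leq B$ for every agent of $\cF$;
\item[(ii)] $d\tau_j\geq A$ for every agent of $\cF\setminus\cF_0$;
\item[(iii)] $k\geq12B^2W$.
\end{enumerate}
Then $h(\cF)\geq te^{-2W}$.
\end{proposition}
\begin{IEEEproof}
The hypotheses imply that $B>8$, $k\geq B^2$ and $0<\tau_j\leq1$. Let
$X$ be uniform, and let $Z$ be an independent centered Gaussian vector
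with covariance $\bS$. Put $\varepsilon:=1/(4R)$ and
$\tau'_j:=(1-1/B)\tau_j\geq\tau_j/2$.

\textit{Step 1: The quadratic term.} Fix $j$, and let $\lambda_l$ be the
eigenvalues of $\bP_j^{1/2}\bS\bP_j^{1/2}$. Then
$\sum_l\lambda_l^2\leq\tau_j^2/k$ and $d\lambda_l\leq B/k\leq1/2$. For
$z>0$,
\[
\E e^{-zZ\T\bP_jZ}=\prod_l(1+2z\lambda_l)^{-1/2}
\leq\exp(-z\tau_j+z^2\tau_j^2/k).
\]
Markov's inequality with $z=k/(2B\tau_j)$ gives
\begin{equation}\label{eq:tail}
\Prob(Z\T\bP_jZ\leq\tau'_j)\leq e^{-k/(4B^2)}\leq e^{-3W}.
\end{equation}
Since $-\ln(1-z)\leq z+z^2$ on $[0,1/2]$, we also have
\begin{equation}\label{eq:mgf}
\E\exp\big(\tfrac d2(Z\T\bP_jZ-\tau'_j)\big)
\leq\exp\Big(\frac{d\tau_j}{2B}+\frac{B^2}{2k}\Big)\leq e.
\end{equation}

\textit{Step 2: The linear term.} Define
\[
a_j(x):=q_j(x)+\tau'_j-1,\qquad \xi_j(x):=2(x-x_j)\T\bP_jZ,\qquad
p_j(x):=\Prob\big(\xi_j(x)\leq-a_j(x)\big).
\]
Then
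\begin{equation}\label{eq:expand}
q_j(x+Z)-1=\big(a_j(x)+\xi_j(x)\big)+\big(Z\T\bP_jZ-\tau'_j\big).
\end{equation}
The event that defines $p_j(x)$ is thus
$q_j(x+Z)\leq1+Z\T\bP_jZ-\tau'_j$. For fixed $Z$, the set of such $x$
has volume $\vol(E_j)(1+Z\T\bP_jZ-\tau'_j)_+^{d/2}$. By \eqref{eq:mgf},
\begin{equation}\label{eq:sump}
\E\sum_jp_j(X)\leq et.
\end{equation}

\textit{Step 3: The starting points.} Let $\Gamma$ be the set of points
$x$ such that
\begin{itemize}
\item $q_j(x)\geq1+\varepsilon/d$ for every agent of $\cF_0$,
\item $q_j(x)\geq1-\tau_j/4$ for every agent of $\cF\setminus\cF_0$, and
\item $\sum_jp_j(x)\leq e/\varepsilon$.
\end{itemize}
The hole of $\cF_0$ has measure at least $4\varepsilon t$ per period
cell. The first condition removes from it a measure of at most
$t(e^{\varepsilon/2}-1)\leq\varepsilon t$. The second removes at most
$te^{-A/8}=\varepsilon t$, by (ii). The third removes at most
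$\varepsilon t$, by \eqref{eq:sump}. Hence
$\Prob(X\in\Gamma)\geq\varepsilon t$.

Fix $x\in\Gamma$ and put $\zeta:=\sqrt{\varepsilon k/(4d)}\leq1/4$. By
(i), the standard deviation of $\xi_j(x)$ is at most
$\sigma_j:=2\sqrt{q_j(x)\tau_j/k}$. We claim that
$a_j(x)/\sigma_j\geq\zeta$. If $q_j(x)\geq2$, then
$a_j(x)\geq q_j(x)/2$, and the ratio is at least
$\sqrt{2k}/4\geq\zeta$. Otherwise, $\sigma_j\leq\sqrt{8\tau_j/k}$. For
an agent of $\cF_0$, the claim then follows from
\[
a_j(x)\geq\varepsilon/d+\tau_j/2\geq\sqrt{2\varepsilon\tau_j/d}.
\]
For any other agent, $a_j(x)\geq\tau_j/4$, so the ratio is at least
$\sqrt{Ak/(128d)}\geq\sqrt{k/(16d)}\geq\zeta$.

\textit{Step 4: Leaving all the footprints.} For $x\in\Gamma$, we have
\[
\Prob\big(|\xi_j(x)|<a_j(x)\big)=1-2p_j(x)\geq(\zeta/2)^{4p_j(x)}.
\]
Indeed, if $p_j(x)\leq1/4$, then $1-2p_j(x)\geq e^{-4p_j(x)}$. If
$p_j(x)>1/4$, we use the claim of Step~3 and the fact that a standard
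Gaussian variable lies in $(-\zeta,\zeta)$ with probability at least
$\zeta/2$. \v{S}id\'ak's inequality now gives
\[
\Prob\big(|\xi_j(x)|<a_j(x)\text{ for all }j\big)
\geq(\zeta/2)^{4e/\varepsilon}
=\exp\big(-8eR\ln(64Rd/k)\big)\geq e^{-W}.
\]
On this event, \eqref{eq:expand} shows that $x+Z\in E_j$ is possible
only if $Z\T\bP_jZ\leq\tau'_j$. Since $X+Z$ is uniform conditionally on
$Z$, \eqref{eq:tail} shows that the probability that some $j$ satisfies
both $X+Z\in E_j$ and $Z\T\bP_jZ\leq\tau'_j$ is at most $te^{-3W}$.
Consequently,
\[
h(\cF)\geq\varepsilon te^{-W}-te^{-3W}\geq te^{-2W},
\]
where the last inequality uses $\varepsilon\geq2e^{-W}$.
\end{IEEEproof}

To apply Proposition~\ref{pr:step} to operators of arbitrary anisotropy,
we let $Z$ move in a subspace on which they are all proportional. The
following is the usual construction of circular sections of an
ellipsoid.

\begin{proposition}\label{pr:subspace}
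Any $i$ positive definite quadratic forms on $\R^d$ are proportional to
each other on some subspace of dimension at least $d/2^{i-1}$.
\end{proposition}
\begin{IEEEproof}
By induction, it suffices to treat two forms on a space of dimension
$n$. Choose a basis $e_1,\dots,e_n$ that is orthonormal for the first
form and diagonalizes the second, with eigenvalues
$\lambda_1\leq\dots\leq\lambda_n$. For each $l\leq\lceil n/2\rceil$, the
span of $e_l$ and $e_{n+1-l}$ contains a unit vector at which the second
form equals $\lambda_{\lceil n/2\rceil}$. These $\lceil n/2\rceil$
vectors are orthogonal for both forms, so they span the required
subspace.
\end{IEEEproof}

\subsection{Lower Bounds on the Density}

\begin{proposition}\label{pr:lower}
The first inequality in \eqref{eq:main} holds.
\end{proposition}
\begin{IEEEproof}
Let $\cF$ be a hole-free network with at most $m$ types and density
$t\geq1$. By increasing $C$, we may assume that $d\geq\max\{d_0,3\}$. We
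may also assume that $t\leq L$, and hence that $t\leq\ln d$. Define
\[
y_1:=t+\ln(2t)+2\cdot10^5,\qquad y_i:=88\,y_{i-1}e^{y_{i-1}},\qquad
\varphi(y):=y+5\ln y.
\]
Note that $y_{i-1}\geq2^{i+5}$ for all $i\geq2$. We claim that
\begin{equation}\label{eq:top}
\ln d<\varphi(y_{m-1}).
\end{equation}

Suppose otherwise. We show by induction on $i\leq m$ that every
subnetwork $\cF'$ with at most $i$ types satisfies
$h(\cF')\geq te^{-y_i}$. For $i=m$, this contradicts $h(\cF)=0$. The
case $i=1$ follows from Proposition~\ref{pr:one}.

Let $\cF'$ have exactly $i\geq2$ types. Put $y:=y_{i-1}$, $R:=e^y$,
$k:=d/2^{i-1}$ and $B:=A=8\ln(4R)$. Take a subspace as in
Proposition~\ref{pr:subspace}. Let $\bS$ be the covariance of a Gaussian
vector that is supported on this subspace and is isotropic for the
restricted forms. Each matrix $\bP_j^{1/2}\bS\bP_j^{1/2}$ then has at
least $k$ non-zero eigenvalues, all of which are equal. Choose a type
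for which $\tau_j$ is largest, scale $\bS$ so that $d\tau_j=A$ for this
type, and let $\cF_0$ consist of the agents of $\cF'$ of the other
types.

By the induction hypothesis, $h(\cF_0)\geq t/R$. Conditions (i) and (ii)
of Proposition~\ref{pr:step} hold by construction. Moreover, $B\leq16y$
and $W=22R\ln(2^{i+5}R)\leq44ye^y$. Therefore
\[
2^{i-1}\cdot12B^2W\leq135168\,y^4e^y\leq e^{\varphi(y)}\leq d,
\]
which is (iii). We conclude that $h(\cF')\geq te^{-2W}\geq te^{-y_i}$.
This completes the induction and proves \eqref{eq:top}.

For $i\geq2$, we have
\[
\ln\varphi(y_i)\leq\ln(2y_i)=y_{i-1}+\ln(176y_{i-1})
\leq\varphi(y_{i-1}).
\]
Taking $m-2$ truncated logarithms in \eqref{eq:top} therefore gives
$L\leq\varphi(y_1)$. Since $1\leq t\leq L$, we obtain
$L\leq t+6\ln L+C$.
\end{IEEEproof}

The same tool shows that having many types is of little use if they are
all similar.

\begin{proposition}\label{pr:mild}
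There is an absolute constant $c>0$ with the following property. If the
operators of a hole-free network satisfy
$\bP_0\preceq\bP_i\preceq\kappa\bP_0$ for some positive definite $\bP_0$
and some $\kappa\geq1$, then its density is at least
$cd/(\kappa\ln d)^3$.
\end{proposition}
\begin{IEEEproof}
Let $t\geq1$ be the density. For small $c$, we may assume that $t\leq d$
and $\kappa\leq d$. In Proposition~\ref{pr:step}, take
$\cF_0=\varnothing$, $R=t$, $\bS=Ad^{-2}\bP_0^{-1}$, $k=d/\kappa$ and
$B=\kappa A$. Conditions (i) and (ii) hold. Because the network is
hole-free, (iii) must fail, that is, $d<12\kappa^3A^2W$. The result
follows from $A=O(\ln d)$ and $W=O(t\ln d)$.
\end{IEEEproof}

\section{A Systematic Construction of Efficient Rotational Networks}
\label{s:upper}

We first let agents of one type cover most vertical lines completely.
The remaining lines are then covered by thin vertical strings of agents
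of the other types. The use of thin beams, followed by a linear map that
makes the shapes congruent, comes from~\cite{bk,fk}. Here we need many
scales at once, and a first layer that loses nothing to leading order.

\subsection{Balls of Several Radii}

Let $b_m(n)\geq1$ be the infimum of the total volume of finite families
of balls, with at most $m$ distinct radii, that cover $[0,1]^n$. The
following is a routine application of the random covering method
of~\cite{rogers}.

\begin{proposition}\label{pr:balls}
We have $b_{m+1}(n)\leq1+\ln b_m(n)$. Moreover, there is an absolute
constant $C_1$ such that, for $n\in\{d-1,d\}$ and $m\geq1$,
\begin{equation}\label{eq:b}
\ln b_m(n)\leq L_m(d)+\ln L_m(d)+C_1.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Fix $t\geq0$ and $\varepsilon>0$. Choose
$\lceil t(1+2r)^n/(\omega_nr^n)\rceil$ balls of radius $r$ with
independent centers that are uniformly distributed in $[-r,1+r]^n$. For
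small $r$, their total volume is at most $t+\varepsilon$. Each point of
the cube is uncovered with probability at most $e^{-t}$, so some choice
leaves an uncovered set of volume at most $e^{-t}$. This set is Jordan
measurable. We cover it by equal small cubes of total volume at most
$e^{-t}+\varepsilon$, and we cover each of these by a scaled copy of one
nearly optimal family with $m$ radii. Letting $\varepsilon\to0$ gives
$b_{m+1}(n)\leq t+e^{-t}b_m(n)$. It remains to take $t=\ln b_m(n)$.

For $m=1$, inequality \eqref{eq:b} holds with some $C_1\geq2$ by Rogers'
bound. If it holds for $m$, then $b_{m+1}(n)\leq(3+C_1)L_m(d)$. Since
$\ln(3+C_1)\leq C_1$, it holds for $m+1$.
\end{IEEEproof}

\subsection{Congruent Footprints with Shadows of Different Sizes}

\begin{proposition}\label{pr:family}
For every $r_0\in(0,1)$, there are ellipsoids $K_r\subset\R^d$, for
$r\in[r_0,1]$, centered at the origin, and an invertible matrix $\bM$
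with the following properties: $K_1$ is the unit ball, the shadow of
$K_r$ is the ball of radius $r$, and the ellipsoids $\bM K_r$ are
rotated copies of each other.
\end{proposition}
\begin{IEEEproof}
Put $\Lambda:=3/r_0^2$ and $\beta_l:=2(r/r_0)^2\Lambda^l$ for
$1\leq l\leq d-1$. Then $\Lambda^l<\beta_l<\Lambda^{l+1}$. We use the
converse of Cauchy's interlacing theorem~\cite{fanpall}, whose proof is
short. By interlacing, all the residues of the rational function below
are negative, so
\[
\frac{\prod_{l=1}^{d}(z-\Lambda^l)}{\prod_{l=1}^{d-1}(z-\beta_l)}
=z-\alpha-\sum_{l=1}^{d-1}\frac{f_l^2}{z-\beta_l}
\]
for some $\alpha\in\R$ and $f\in\R^{d-1}$. By the Schur complement
formula, the matrix
\[
\bQ_r:=\begin{bmatrix}\diag(\beta_1,\dots,\beta_{d-1})&f\\
f\T&\alpha\end{bmatrix}
\]
has eigenvalues $\Lambda,\dots,\Lambda^d$. Hence the ellipsoids
$\widetilde K_r:=\{x:x\T\bQ_r^{-1}x\leq1\}$ are rotated copies of each
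other.

Write $\bQ_1=\bM\bM\T$ with $\bM$ lower triangular, and put
$K_r:=\bM^{-1}\widetilde K_r$. Then $K_1$ is the unit ball. The leading
$(d-1)\times(d-1)$ block of $\bQ_r$ is $r^2$ times that of $\bQ_1$.
Because $\bM^{-1}$ is lower triangular, the leading block of
$\bM^{-1}\bQ_r(\bM^{-1})\T$ is $r^2\mathbf{I}$. Thus the support
function of $K_r$ equals $r$ at every horizontal unit vector, and its
shadow is the ball of radius $r$.
\end{IEEEproof}

\begin{proposition}\label{pr:string}
The vertical cylinder over a ball of radius $r\sqrt{1-1/d}$ can be
covered by a string of equally spaced vertical translates of a translate
of $K_r$, whose volume per unit height is $\nu_d$ times that of the
cylinder, where
\[
\nu_d:=\frac{\sqrt d\,\omega_d}{2\omega_{d-1}}
\Big(1-\frac1d\Big)^{-(d-1)/2}<\sqrt{\frac{\pi e}{2}}.
\]
\end{proposition}
\begin{IEEEproof}
Let $2a$ be the length of the vertical chord through the center of
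$K_r$. Then $\vol(K_r)=\omega_dar^{d-1}$, and the chord over a point $y$
of the shadow has length $2a\sqrt{1-|y|^2/r^2}$. For
$|y|\leq r\sqrt{1-1/d}$, this length is at least $2a/\sqrt d$. The
string with spacing $2a/\sqrt d$ therefore covers the cylinder, and the
ratio of the volumes is $\nu_d$. The final inequality follows from
$(1-1/d)^{-(d-1)}<e$ and the Wallis bounds
\begin{equation}\label{eq:wallis}
\sqrt{2\pi/(d+1)}\leq\omega_d/\omega_{d-1}\leq\sqrt{2\pi/d}.
\end{equation}
\end{IEEEproof}

\subsection{Assembly of the Network}

\begin{proposition}\label{pr:upper}
For $m\geq1$, we have $\theta\rot_m(d)\leq\nu_db_m(d-1)$. For $m\geq2$
and $t\geq1$, we also have
\begin{equation}\label{eq:upper}
\theta\rot_m(d)\leq t+9t^{3/2}e^{-t}\,\nu_d\,b_{m-1}(d-1).
\end{equation}
\end{proposition}
\begin{IEEEproof}
We prove \eqref{eq:upper} first. Put $\ell:=2\sqrt{t/d}$, and let $K'$
be the part of the unit ball on which the last coordinate has absolute
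value at most $\ell/2$. The last coordinate of a random point of the
ball has second moment $1/(d+2)$. Chebyshev's inequality therefore gives
$\vol(K')\geq(1-1/t)\omega_d$.

Take a Poisson process of intensity $t/\omega_d$ on the torus
$(\R/3\Z)^{d-1}\times(\R/\ell\Z)$, extend it periodically, and center a
unit ball at each of its points. The density $\hat t$ of these balls has
mean $t$. Let $H\subseteq\R^{d-1}$ be the periodic set of points whose
vertical lines are not completely covered by the corresponding
translates of $K'$, and let $\hat h$ be the fraction of $\R^{d-1}$ that
it occupies.

On the torus, a fixed vertical line is a circle, which the translates of
$K'$ meet in closed arcs. By \eqref{eq:wallis}, the mean number of arcs
is $t\ell\omega_{d-1}/\omega_d\leq2t^{3/2}$. A fixed point of the circle
is interior to no arc with probability
$\exp(-t\vol(K')/\omega_d)\leq e^{1-t}$. If the circle is not covered,
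then either there are no arcs, or the upper endpoint of some arc is
interior to no other arc. By Mecke's
formula~\cite[Theorem~4.1]{lastpenrose}, the expected number of such
arcs is the mean number of arcs times the preceding probability. Hence
\[
\E\hat h\leq(1+2t^{3/2})e^{1-t}\leq9t^{3/2}e^{-t}.
\]
We fix a realization for which $\hat t+\hat h\,\nu_db_{m-1}(d-1)$ is at
most the right-hand side of \eqref{eq:upper}.

Within a period cell, $H$ is semialgebraic and hence Jordan measurable.
As in the proof of Proposition~\ref{pr:balls}, for every $\varepsilon>0$
we can cover $H$ periodically by balls with at most $m-1$ radii, all
smaller than $1/2$, and with density at most
$\hat h\,b_{m-1}(d-1)+\varepsilon$. Let $r_0\in(0,1)$ be smaller than
all these radii, and take the family $K_r$ of
Proposition~\ref{pr:family}. We cover the cylinder over each ball by a
string as in Proposition~\ref{pr:string}.

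The strings and the unit balls together cover $\R^d$ by translates of at
most $m$ of the ellipsoids $K_r$, with density at most
$\hat t+\nu_d(\hat h\,b_{m-1}(d-1)+\varepsilon)$. The map $\bM$ makes
all these ellipsoids congruent. Remark~\ref{re:periodic} now gives
\eqref{eq:upper}.

For the first assertion, we omit the unit balls, take $H=\R^{d-1}$, and
use $m$ radii.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The first inequality is Proposition~\ref{pr:lower}, and the second
follows from the definitions. For the third, take $t=L+3\ln L\leq4L$ in
\eqref{eq:upper}. By \eqref{eq:b}, $b_{m-1}(d-1)\leq e^{C_1}Le^L$. The
second term in \eqref{eq:upper} is therefore at most
$72\nu_de^{C_1}L^{-1/2}$, which is bounded by an absolute constant.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:star}]
If $\theta_m(d)<t$ or $\theta\rot_m(d)<t$, then $\theta_{m+1}(d)<t$. By
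Theorem~\ref{th:main}, $L_m(d)$ is then bounded in terms of $t$, and
thus $\ln^*d\leq m+O_t(1)$.

Conversely, let $n\in\{d-1,d\}$. For $m=\ln^*d$, inequality \eqref{eq:b}
gives $b_m(n)\leq e^{1+C_1}$. The iterates of $z\mapsto1+\ln z$ decrease
to $1$ from any $z\geq1$. By Proposition~\ref{pr:balls}, it follows that
$b_m(n)<1+\varepsilon$ for some $m\leq\ln^*d+O_\varepsilon(1)$. The
result follows from $\theta_m(d)\leq b_m(d)$ and
$\theta\rot_m(d)\leq\nu_db_m(d-1)$.
\end{IEEEproof}

\begin{remark}
Since $\theta_m(d)\leq b_m(d)\leq1+\ln b_{m-1}(d)$, the law
$L+O(1+\ln L)$ also holds for coverings by balls with $m\geq2$ distinct
radii.
\end{remark}

\section{A Three-Dimensional Example}\label{s:three}

The constant in Theorem~\ref{th:main} is too large to give information
in small dimensions. However, an explicit instance of the construction
of~\cite{fk} already goes below the Coxeter--Few--Rogers bound for
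$d=3$.

\begin{proposition}\label{pr:three}
We have $\theta\rot_2(3)<1.422$, whereas $\theta_1(3)>1.43$.
\end{proposition}
\begin{IEEEproof}
The second inequality follows from the Coxeter--Few--Rogers bound and
Remark~\ref{re:periodic}.

For the first, consider the body-centered cubic lattice
$2\Z^3\cup(2\Z^3+(1,1,1))$. Its Voronoi cells have volume $4$, and its
covering density is $5\sqrt5\,\pi/24<1.464$. Modulo $2\Z^3$, the
vertices of these cells are the twelve points obtained by permuting the
coordinates of $(1,\pm\frac12,0)$. We center a ball of radius
$r:=\sqrt{1.205}$ at each lattice point. These balls have density
$\pi r^3/3<1.3853$.

Up to signed permutations of the coordinates, every point of the cell of
the origin lies in the polytope
$\{1\geq x\geq y\geq z\geq0,\ x+y+z\leq\frac32\}$. Its vertices are
$w:=(1,\frac12,0)$ and
\[
(0,0,0),\quad(1,0,0),\quad(\tfrac34,\tfrac34,0),\quad
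(1,\tfrac14,\tfrac14),\quad(\tfrac12,\tfrac12,\tfrac12).
\]
The last five have norm less than $r$. The points $(1,0.45,0)$,
$(0.95,0.55,0)$ and $(1,0.45,0.05)$ lie on the three edges at $w$ and
have norm at most $r$. By convexity, the uncovered part of the polytope
lies in the tetrahedron spanned by these three points and $w$. Hence
every uncovered point of $\R^3$ lies in an axis-parallel cube of side
$1/10$ centered at a Voronoi vertex.

The twelve vertices have ten distinct shadows modulo $2\Z^2$. The
uncovered points therefore lie in vertical square prisms that occupy the
fraction $10\cdot10^{-2}/4=1/40$ of space. Apply the map
$(2r/\sqrt5)\diag(\varepsilon,\varepsilon,\varepsilon^{-2})$ to the
body-centered cubic covering by balls of radius $\sqrt5/2$, and keep the
ellipsoids that meet the prisms. We let $\varepsilon\to0$ through values
for which the horizontal period $4r\varepsilon/\sqrt5$ divides $2$. The
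density of the ellipsoids that are kept is then eventually less than
$1.464/40=0.0366$. Together with the balls of radius $r$, they cover
$\R^3$ with density less than $1.422$.

Finally, the map $\diag(1,\varepsilon,\varepsilon^2)$ turns the two
shapes into ellipsoids with semi-axes $r(1,\varepsilon,\varepsilon^2)$
and $r(\varepsilon,\varepsilon^2,1)$. These differ by a rotation, and
Remark~\ref{re:periodic} completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{s:concl}

We have determined, asymptotically in the dimension, the least total
footprint volume with which a network of $m\geq2$ types of agents with
quadratic proximity metrics can cover a cube. It is the $(m-1)$-fold
iterated logarithm of the dimension, and it is attained asymptotically
by rotating a single footprint.

Two questions remain open. The first concerns the anisotropy that is
needed. Our rotational networks have condition numbers that are at least
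exponential in $d$, whereas Proposition~\ref{pr:mild} shows only that
logarithmic density requires a condition number of at least
$d^{1/3-o(1)}$. The second concerns the plane, where we have not decided
whether rotated copies of an ellipse can improve on the hexagonal
density $2\pi/\sqrt{27}$. It is known that they cannot if the ellipse is
sufficiently close to a circle~\cite{heppes}.

\end{document}
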